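# Smoothed sensitivity in fuzzy integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider covering programs with 0-1 variables and unit costs whose nonzero coefficients are only known to lie in $[1,M]$. The sensitivity of such a program is the ratio of its largest and smallest possible optima. With at most $\Delta$ nonzeros per column it can be of order $\Delta$. We ask how large it remains when each nonzero of an arbitrary pattern is retained independently with probability $p$. For fixed $0<p<1$, fixed $M>1$ and a common right-hand side $b=o(\ln\Delta)$, we find the largest expected sensitivity asymptotically, with no restriction on the numbers of rows and columns. For fixed $b$ it is an explicit constant times $(\ln\Delta)^{\lceil b\rceil-\lceil b/M\rceil}$. For $b\sim\beta\ln\Delta$ with $\beta>0$ it is a positive power of $\Delta$, and we find the exponent. For nearly regular patterns satisfying certain growth conditions, the sensitivity tends to 1 in probability.

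**Key words:** integer programming, sensitivity, smoothed analysis, multiple covering

## 1 Introduction

In covering problems that come from networks, the links are often known much better than their capacities. Asratian and Kuzjurin [4] proposed the following model of this situation. Given a positive vector $\mathbf b$ and a number $M\ge1$, consider the program

$$\min\sum_{j=1}^n x_j \tag{1}$$

$$A\mathbf x\ge\mathbf b \tag{2}$$

$$x_j\in\{0,1\},\quad j=1,\dots,n, \tag{3}$$

where the only information about the $m\times n$ matrix $A$ is that

a) its nonzero elements occupy the positions of the 1's in a given $(0,1)$-matrix $G$, called the *pattern*;

b) all of them lie in $[1,M]$.

The *sensitivity* $R(G,M,\mathbf b)$ is the ratio of the largest and the smallest optimum over all such $A$. It is shown in [4] that for fixed $M>1$ the worst sensitivity is of order $m$. It is also shown there that $R\to1$ in probability if the elements of $G$ independently equal 1 with probability $p\le c<1$, provided that $\max_i b_i$ and $\ln\ln n$ are $o(\ln mp)$ and $\ln m=o(np)$.

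A network that was designed, and in which some links then fail, fits neither theorem. So let $G$ be arbitrary, and obtain $G_p$ from it by retaining each 1 independently with probability $p$. The vector $\mathbf b$ is fixed beforehand. How large can the sensitivity of $G_p$ be?

This is a question of smoothed analysis in the sense of Spielman and Teng [11]. Smoothed analyses of 0-1 programs such as [5, 8] perturb the numerical data rather than the pattern. Work on random covering problems such as [3, 13] estimates the optimum when the elements are identically distributed. For the question above we know of no earlier bound beyond the worst case one.

Suppose that each column of $G$ has at most $\Delta$ ones. We determine the largest expected sensitivity, for a common right-hand side $b$, up to a factor $O(\lceil b\rceil^3)$ for all values of the parameters (Theorem 1). We determine it asymptotically when $p$ and $M$ are fixed and $b=o(\ln\Delta)$ (Theorem 2). The answers do not depend on $m$ or $n$. For example, if $b=M=2$, the worst sensitivity is $\Delta+1$, while after deleting each 1 with probability $1/2$ the worst expected sensitivity is $(1+o(1))\log_2\Delta$. We also extend the average case theorem of [4] from the all-ones pattern to nearly regular patterns, under the analogous growth conditions (Theorem 3).

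The proof in [4] estimates the two optima separately, which we cannot do for an arbitrary $G$. Our key step is to find a small deterministic set of columns outside which the other columns split into disjoint reserves. Each reserve can complete an optimal solution with a probability that is exponentially small, but not too small. An inequality of Talagrand then makes all the reserves usable at once.

## 2 Smoothed analysis

For a $(0,1)$-matrix $H$, let $H_i$ be the set of columns having a 1 in row $i$. For a vector $\mathbf u$ of positive integers put

$$Z(H,\mathbf u)=\min_{X\subseteq\{1,\dots,n\}}\Big\{|X|+\sum_{i=1}^m\big(u_i-|H_i\cap X|\big)_+\Big\}. \tag{4}$$

If the system $H\mathbf x\ge\mathbf u$ has a 0-1 solution, this is its integral optimum, because each missing unit can be supplied by one more column. Throughout the paper

$$r_i=\lceil b_i\rceil,\qquad s_i=\lceil b_i/M\rceil,\qquad \rho=\max_i r_i,\qquad d=\max_i(r_i-s_i).$$

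The extreme optima occur when all nonzero elements equal 1 or all equal $M$. Hence

$$R(H,M,\mathbf b)=Z(H,\mathbf r)/Z(H,\mathbf s).$$

We use this formula as the definition of $R$ also when deletions make the program infeasible. Our lower bounds do not depend on this convention. Appending columns with a single 1 does not change (4), and enough such columns make $G_p$ feasible with probability as close to 1 as we wish.

If the columns of $H$ have at most $\Delta$ ones, then $\sum_i s_i\le\Delta Z(H,\mathbf s)$. Since $r_i\le\lceil M\rceil s_i$, this gives $R\le1+(\lceil M\rceil-1)\Delta$. The worst case example of [4] attains this bound.

Let $0<p<1$ and $\omega=p/(1-p)$, and let $F_w(u)$ be the probability that a binomial variable with parameters $w,p$ is less than $u$. For integers $r\ge s\ge1$ define

$$\Lambda(r,s)=\max_{w=0,1,2,\dots}\frac{F_w(r)}{F_w(s)+w/\Delta}\ \ge 1, \tag{5}$$

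and put $\Lambda(r,s)=1$ for $r<s$. Write $\Lambda=\max_i\Lambda(r_i,s_i)$. The *smoothed sensitivity* is

$$S=S(\Delta,p,M,b)=\sup_G\ \mathbf E\,R\big(G_p,M,(b,\dots,b)^T\big),$$

where $G$ ranges over patterns of all sizes with at most $\Delta$ ones in each column. When discussing $S$ we write $r=\lceil b\rceil$ and $s=\lceil b/M\rceil$.

**Theorem 1.** There is an absolute constant $C$ such that, for all $0<p<1$, $M\ge1$, $\mathbf b>\mathbf 0$ and every pattern $G$ with at most $\Delta$ ones in each column,

$$\mathbf E\,R(G_p,M,\mathbf b)\le C\rho^2\Lambda .$$

For a common right-hand side $b$ we have $\Lambda/(2r)\le S\le Cr^2\Lambda$.

We will need three estimates for the binomial distribution. The Chernoff bound gives

$$F_w(u)\le e^{-pw/8}\quad\text{if } pw\ge2u. \tag{6}$$

From $F_w(u)=(1-p)^w\sum_{j<u}\binom wj\omega^j$ we get, for $1\le u\le\rho$,

$$F_w(u+1)\le(1+w\omega)F_w(u),\qquad F_w(u)\le(1-p)^w\,(e+ew\omega/\rho)^{\rho}. \tag{7}$$

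The second inequality uses $(w\omega)^j\le\rho^j(1+w\omega/\rho)^\rho$ for $j\le\rho$.

**Corollary 1.** Under the assumptions of Theorem 1,

$$\mathbf E\,R(G_p,M,\mathbf b)\le C\rho^2\Big(1+\frac{2\rho+8\ln\Delta}{1-p}\Big)^{d}.$$

The same bound, with $\Delta=m$, holds for every random pattern whose elements independently equal 1 with arbitrary probabilities $p_{ij}\le p$.

**Proof.** If $pw\ge2\rho+8\ln\Delta$, the fraction in (5) is at most 1 by (6). For smaller $w$ apply the first inequality in (7). For the last statement, generate $G$ with probabilities $p_{ij}/p$ and then pass to $G_p$. ∎

To describe logarithmic right-hand sides, put $I(g,\alpha)=0$ for $g\le\alpha/p$, and

$$I(g,\alpha)=\alpha\ln\frac{\alpha}{pg}+(g-\alpha)\ln\frac{g-\alpha}{(1-p)g}\qquad\text{for } g>\alpha/p .$$

**Corollary 2.** Fix $0<p<1$ and $M>1$, and let $b/\ln\Delta\to\beta<\infty$ as $\Delta\to\infty$. Then $S=\Delta^{\theta+o(1)}$. Here $\theta=0$ if $\beta=0$. If $\beta>0$, then

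$$\theta=1-I(\gamma,\beta)>0,\qquad\text{where } I(\gamma,\beta/M)=1 .$$

Moreover, $\theta=1$ if and only if $\beta\ge1/I(1/p,1/M)$.

**Proof.** By Theorem 1, $S=\Lambda\Delta^{o(1)}$. By (6), only $w=O(\ln\Delta)$ matter in (5). If $\beta=0$, the second inequality in (7) gives $\Lambda=\Delta^{o(1)}$.

Let $\beta>0$ and $g=w/\ln\Delta$. Stirling's formula gives $F_w(r)=\Delta^{-I(g,\beta)+o(1)}$ and $F_w(s)=\Delta^{-I(g,\beta/M)+o(1)}$, uniformly for bounded $g$. Therefore

$$\theta=\max_{g\ge0}\big[\min\{1,I(g,\beta/M)\}-I(g,\beta)\big].$$

For $g>\alpha/p$ we have $\partial I/\partial g=\ln\frac{1-\alpha/g}{1-p}$, which is positive and strictly decreasing in $\alpha$. So the expression in brackets is zero up to $\beta/(Mp)$, strictly increases up to $\gamma$, and does not increase afterwards. Finally, $\theta=1$ means that $\gamma\le\beta/p$, that is, $\beta I(1/p,1/M)\ge1$. ∎

The proof of Theorem 1 works with covers that may use only prescribed columns.

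**Definition.** For a matrix $H$, a set $J$ of columns and a set $T$ of rows, put

$$\tau_J(T)=\min_{X\subseteq J}\big\{|X|+|\{i\in T:\ H_i\cap X=\emptyset\}|\big\}.$$

The function $\tau_J$ depends only on the columns of $H$ in $J$. It is monotone and subadditive, and $\tau_J(T)\le|T|$. Also, $T$ is a disjoint union of $\tau_J(T)$ blocks, each with $\tau_J\le1$.

We use Talagrand's inequality on control by two points. Its application to subadditive functions follows Schechtman [10].

**Lemma 1** [12, Theorem 3.1.1]**.** Let $H=G_p$, and let $\mathcal A$ be a set of matrices with $\mathbf P\{H\in\mathcal A\}>0$. Let $f(H)$ be the minimum, over $H',H''\in\mathcal A$, of the number of $i$ with $H_i\notin\{H'_i,H''_i\}$. Then

$$\mathbf E\,2^{f(H)}\le\mathbf P\{H\in\mathcal A\}^{-2}.$$

Here the product space of [12] is formed by the independent, identically distributed rows of the random mask that specifies the retained positions.

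The next two propositions are proved in Section 5.

**Proposition 1.** Let $k\ge1$, and let $X$ be a random subset of a finite set $V$ with $|X|\le k$. There is a set $W\subseteq V$ with $|W|\le2k$ and the following property. For every integer $q\ge1$ there are pairwise disjoint sets $J_{q,1},\dots,J_{q,q}\subseteq V\setminus W$ such that

$$\prod_{a=1}^q\mathbf P\{X\subseteq W\cup J_{q,a}\}\ge e^{-6q^2k}.$$

This is related to the blowups of sunflowers found by Alweiss [1]. We do not require exact sunflowers, and it matters for us that the loss per element does not grow with $k$.

**Proposition 2.** Fix $H$, $J$ and $T$, and let $L$ be a positive integer. Let $T'$ contain the rows of $T$ independently, each with probability at least $1/L$. Then

a) $\tau_J(T)\le L\,\mathbf E\,\tau_J(T')$;

b) if $L=\ell2^h$ with integers $\ell\ge1$ and $h\ge0$, then

$$\mathbf E\Big(\sqrt{\tau_J(T)/L}-\sqrt{\tau_J(T')}\Big)_+\le3\sqrt\ell .$$

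**Proof of Theorem 1.** Write $H=G_p$, $Z^+=Z(H,\mathbf r)$ and $Z^-=Z(H,\mathbf s)$.

1. *Lower bound.* Let $G$ be the all-ones $\Delta\times w$ matrix, $w\ge1$, and let $N_i=|H_i|$. Then

$$Z^+\ge|\{i:N_i<r\}|,\qquad Z^-\le w+\sum_i(s-N_i)_+ .$$

Conditionally on $N_i<r$, the expectation of the last expression is at most $w+s+\Delta\sum_{u=1}^sF_w(u)$. Apply Jensen's inequality for each $i$ and sum over $i$ to get

$$S\ge\mathbf E\,R\ge\frac{\Delta F_w(r)}{w+s+\Delta\sum_{u=1}^sF_w(u)}. \tag{8}$$

The denominator is at most $(s+1)(w+\Delta F_w(s))$. Since also $S\ge1$, we obtain $S\ge\Lambda/(2r)$.

2. *Choice of the reserves.* Now let $G$ and $\mathbf b$ be arbitrary. Fix an integer $t\ge1$, and let $k$ be the least integer with $\mathbf P\{Z^-\le k\}\ge2^{-t}$. Then $k\ge1$ and $\mathbf P\{Z^-<k\}<2^{-t}$.

For each $H$ fix a set $X$ attaining $Z^-$ in (4). Apply Proposition 1 to $X$ conditioned on $Z^-\le k$, with $V$ the set of all columns. This gives deterministic sets $W$ and $J_{q,a}$, and we may take $J_{1,1}=V\setminus W$. Put

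$$w_i=|G_i\cap W|,\qquad N_i=|H_i\cap W|,\qquad U=\{i:\ N_i<s_i\}.$$

Then $w_i\le2k$ and $\sum_iw_i\le2k\Delta$. The $N_i$ are independent binomial variables with parameters $w_i,p$, and they are independent of the columns outside $W$.

A row of $U$ that is missed by $X\setminus W$ contributes at least 1 to the sum in (4). Therefore

$$\tau_J(U)\le Z^-\quad\text{whenever } X\setminus W\subseteq J. \tag{9}$$

3. *Covering $U$ from each reserve.* Let $J=J_{q,a}$, and let $\mathcal A$ be the event $\tau_J(U)\le k$. By (9),

$$\mathbf P(\mathcal A)\ge2^{-t}\,\mathbf P\{X\subseteq W\cup J\mid Z^-\le k\}.$$

Take $H',H''\in\mathcal A$ attaining $f(H)$, and unite the two sets of columns that attain $\tau_J(U)$ for these matrices. Membership of a row in $U$ depends only on that row. So, for the matrix $H$, we get $\tau_J(U)\le2k+f(H)$.

Lemma 1 and Jensen's inequality give $\mathbf Ef\le2\log_2(1/\mathbf P(\mathcal A))$. Summing over $a$ and using Proposition 1, we obtain

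$$\sum_{a=1}^q\mathbf E\,\tau_{J_{q,a}}(U)\le2qk+2qt+12q^2k\log_2e\le22q^2kt. \tag{10}$$

4. *Covering larger sets of rows.* Let $L\ge1$. Let $T$ be a random set of rows such that the event $i\in T$ is determined by $N_i$ and

$$\mathbf P\{i\in T\}\le L\big(F_{w_i}(s_i)+w_i/\Delta\big)\quad\text{for all } i.$$

We claim that

$$\sum_{a=1}^q\mathbf E\,\tau_{J_{q,a}}(T)\le46q^2Lkt. \tag{11}$$

Use independent coins to split $T$ into $T^1$ and $T^2$, with $\mathbf P\{i\in T^1\}\le LF_{w_i}(s_i)$ and $\mathbf P\{i\in T^2\}\le Lw_i/\Delta$. Then $\mathbf E|T^2|\le2kL$.

Condition on the columns outside $W$. This fixes the function $\tau_J$ for $J=J_{q,a}$. If each row of $T^1$ is retained with probability $1/\lceil L\rceil$, the resulting set is stochastically dominated by $U$. By Proposition 2a,

$$\mathbf E\,\tau_J(T)\le2L\,\mathbf E\,\tau_J(U)+2kL,$$

and (11) follows from (10).

5. *Upper bound of $Z^+$.* Let $Q$ be the set of numbers $1,2,4,\dots$ that are less than $2\rho$. For $q\in Q$ put

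$$T_q=\{i:\ N_i<r_i-\lfloor q/2\rfloor\},\qquad Y_q=\sum_{a=1}^q\tau_{J_{q,a}}(T_q),\qquad \Lambda_q=\max_i\Lambda\big(r_i-\lfloor q/2\rfloor,s_i\big).$$

Then

$$Z^+\le2k+\sum_{q\in Q}Y_q. \tag{12}$$

To see this, use in (4) the union of $W$ and all the sets attaining the values $\tau_{J_{q,a}}(T_q)$. Consider a row with $N_i<r_i$, and choose $q\in Q$ with $q/2<r_i-N_i\le q$. The row lies in $T_q$. If $g$ of the $q$ corresponding disjoint sets miss it, then it lacks at most $g$ ones, and these $g$ units are already counted in $Y_q$.

By (5) and (11), $\mathbf EY_q\le46q^2\Lambda_qkt$. Put $\Sigma=\sum_{q\in Q}q^2\Lambda_q$. Then $\rho^2\le\Sigma\le6\rho^2\Lambda$ and $\mathbf EZ^+\le48\Sigma kt$.

Apply Lemma 1 once more, to the event $Z^+\le2\mathbf EZ^+$, which has probability at least $1/2$. Uniting two solutions as in step 3 gives $Z^+\le4\mathbf EZ^++\rho f$, where $\mathbf P\{f\ge t+2\}\le2^{-t}$. Together with $\mathbf P\{Z^-<k\}<2^{-t}$, this yields

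$$\mathbf P\{R>200\,\Sigma t\}\le2^{1-t},\qquad t=1,2,\dots \tag{13}$$

The number $\Sigma$ does not depend on $t$. Hence $\mathbf ER\le600\Sigma\le3600\rho^2\Lambda$. ∎

## 3 Sublogarithmic right-hand sides

When $b=o(\ln\Delta)$, the factors depending on $r$ in Theorem 1 can be removed altogether. Thus a block of full columns is asymptotically the worst pattern. Our main result is the following.

**Theorem 2.** Fix $0<p<1$ and $M>1$. Let $\Delta\to\infty$ and $\max_ib_i=o(\ln\Delta)$. Then for every fixed $\varepsilon>0$,

$$\mathbf P\{R(G_p,M,\mathbf b)\le(1+\varepsilon)\Lambda\}\to1,$$

uniformly over all patterns $G$ with at most $\Delta$ ones in each column. For a common right-hand side $b=o(\ln\Delta)$ we have $S\sim\Lambda$. In particular, for fixed $b$,

$$S\sim\frac{(s-1)!}{(r-1)!}\left(\frac{p\,\ln\Delta}{(1-p)\ln\frac1{1-p}}\right)^{r-s}. \tag{14}$$

The properties of $\Lambda$ that we need are collected in the next proposition, also proved in Section 5.

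**Proposition 3.** Fix $p$, and let $\Delta\to\infty$ and $\rho=o(\ln\Delta)$. The following hold uniformly in $1\le s\le r\le\rho$.

a) If $r>s$, then $\Lambda(r-1,s)\le\zeta\Lambda(r,s)$, where $\zeta\to0$.

b) For fixed $\delta>0$ and large $\Delta$, every $w\ge0$ satisfies

$$F_w(r)\le(1+\delta)\Lambda(r,s)F_w(s)\qquad\text{or}\qquad F_w(r)\le\delta\Lambda(r,s)\,w/\Delta .$$

c) The maximum over $w\ge1$ of the fraction in (8) is $(1-o(1))\Lambda(r,s)$.

d) For fixed $r$ and $s$, $\Lambda(r,s)$ is asymptotic to the right-hand side of (14).

**Proof of Theorem 2.** If $d=0$, then $R=\Lambda=1$, so assume $d\ge1$.

1. *Lower bound.* Inequality (8) and Proposition 3c give $S\ge(1-o(1))\Lambda$.

2. *Upper bound.* We keep the notation of the proof of Theorem 1. Since $d\ge(1-1/M)\rho-1$, we have $\rho=O(d)$. Proposition 3a gives

$$\Lambda\ge\zeta^{-d},\qquad \Lambda_q\le\max\{1,\zeta^{\lfloor q/2\rfloor}\Lambda\}.$$

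Hence $\Lambda\to\infty$, $\rho^2=o(\Lambda)$ and

$$\sum_{q\in Q,\ q\ge2}q^2\Lambda_q=o(\Lambda). \tag{15}$$

Thus $\Sigma\sim\Lambda$, and by (13) the variables $R/\Lambda$ are uniformly integrable. In view of Proposition 3d, it remains to prove the first statement of the theorem.

Fix $t$ and $0<\delta<1$. Call row $i$ *ordinary* if $F_{w_i}(r_i)\le(1+\delta)\Lambda F_{w_i}(s_i)$. By Proposition 3b, the expected number of other rows in $T_1$ is at most $\delta\Lambda\sum_iw_i/\Delta\le2\delta\Lambda k$.

Let $T$ be the set of ordinary rows in $T_1$, and write $\tau=\tau_{V\setminus W}$. By (12) and (15),

$$Z^+\le\tau(T)+Y,\qquad\text{where } Y\ge0,\quad \mathbf EY\le(2\delta+o(1))\Lambda k .$$

Therefore $\mathbf P\{Y>\sqrt\delta\,\Lambda k\}\le2\sqrt\delta+o(1)$. To estimate $\tau(T)$ we distinguish two cases.

Suppose first that $(1-p)^{-2k}\le\sqrt\Lambda$. Then $F_{w_i}(s_i)\ge(1-p)^{2k}\ge\Lambda^{-1/2}$ for all $i$. So (11) applies with $q=1$ and $L=\sqrt\Lambda$. It shows that $\tau(T)\le\Lambda k$ with probability $1-o(1)$.

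Otherwise $k\ge\ln\Lambda/\big(4\ln\frac1{1-p}\big)$, which tends to infinity. Choose $h\ge0$ with $1/\delta\le(1+\delta)\Lambda/2^h<2/\delta$, and put

$$\ell=\lceil(1+\delta)\Lambda/2^h\rceil,\qquad L=\ell2^h .$$

Then $(1+\delta)\Lambda\le L\le(1+\delta)^2\Lambda$ and $\ell\le2/\delta+1$.

Condition on $T$ and on the columns outside $W$. The rows of $T$ lie in $U$ independently, with probabilities $F_{w_i}(s_i)/F_{w_i}(r_i)\ge1/L$. By (9), $\tau(T\cap U)\le Z^-$. Proposition 2b therefore gives

$$\tau(T)\le L\big(\sqrt{Z^-}+\xi\big)^2,\qquad\text{where }\xi\ge0,\quad\mathbf E\xi\le3\sqrt\ell .$$

Since $\ell$ is bounded, $\xi\le\delta\sqrt k$ with probability $1-o(1)$.

In both cases, outside an event of probability $o(1)$, the inequality $Z^-\ge k$ implies $\tau(T)\le(1+\delta)^4\Lambda Z^-$. Consequently

$$\mathbf P\big\{R>\big((1+\delta)^4+\sqrt\delta\big)\Lambda\big\}\le2^{-t}+2\sqrt\delta+o(1),$$

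uniformly in $G$. As $t$ and $\delta$ are arbitrary, the theorem follows. ∎

## 4 Nearly regular patterns

The extremal pattern, with its appended columns, has very unequal column sums. In this section we show that nearly regular patterns behave like the all-ones pattern. The case $D=n$, $\Delta=m$ of the next theorem contains Theorem 2 of [4].

**Theorem 3.** Let $G$ have at least $D$ ones in each row and at most $\Delta$ ones in each column. Let $n\Delta\le C_0mD$ and $p\le c<1$ for constants $C_0$ and $c$. Put $\lambda=\ln(p\Delta)$, and suppose that, as $n\to\infty$,

$$\lambda\to\infty,\qquad\max_ib_i=o(\lambda),\qquad\ln\ln n=o(\lambda),\qquad\lambda=o(pD).$$

Then $\mathbf P\{R(G_p,M,\mathbf b)\le1+\varepsilon\}\to1$ for every fixed $\varepsilon>0$ and any $M\ge1$.

**Proof.** Put $H=G_p$ and $\mu=me^{-\lambda}=m/(p\Delta)$. For a set $X$ of columns, let $B_u(X)$ be the number of rows with $|H_i\cap X|<u$. Its mean is $\bar B_u(X)=\sum_iF_{|G_i\cap X|}(u)$.

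A sum $B$ of independent indicators with mean $\bar B$ satisfies $\mathbf Ee^{B}\le e^{2\bar B}$ and $\mathbf Ee^{-B}\le e^{-\bar B/2}$. By Markov's inequality and a union bound, with probability $1-O(1/n)$ all sets $X$ satisfy

$$B_\rho(X)\le2\bar B_\rho(X)+2|X|\ln n,\qquad\bar B_1(X)\le2B_1(X)+4|X|\ln n. \tag{16}$$

The expected number of rows of $H$ with fewer than $pD/2$ ones is at most $me^{-pD/8}=o(\mu)$. So with probability $1-o(1)$ there are at most $\mu$ such *short* rows.

Fix $H$ with both properties, and let $X$ attain $Z^-=Z(H,\mathbf s)$. Then $|X|+B_1(X)\le Z^-$, and (16) gives $\bar B_1(X)\le e^{o(\lambda)}Z^-$.

1. *Lower bound of $Z^-$.* By convexity,

$$\bar B_1(X)\ge m(1-p)^{|X|\Delta/m}\ge m\exp\Big\{-\frac{Z^-}{(1-c)\mu}\Big\}.$$

If $Z^-\le(1-c)\mu\lambda/2$, we would get $\mu e^{\lambda/2}\le e^{o(\lambda)}\mu\lambda$, which is false for large $n$. Hence $Z^->(1-c)\mu\lambda/2$.

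2. *Upper bound of $Z^+=Z(H,\mathbf r)$.* Use (6) for $pw\ge2\rho+8\lambda$ and (7) for smaller $w$. This gives $F_w(\rho)\le e^{-\lambda}+e^{o(\lambda)}F_w(1)$ for all $w$. By (16) and step 1, $B_\rho(X)\le e^{o(\lambda)}Z^-$.

Fix $\delta>0$, and add each column outside $X$ independently with probability $\delta\lambda/(pD)$. On average at most $C_0\delta\mu\lambda$ columns are added.

A row that is counted in $B_\rho(X)$ and is not short has at least $pD/3$ ones outside $X$. By the Chernoff bound, it receives fewer than $\rho$ new ones with probability at most $e^{-\delta\lambda/24}$. Averaging in (4), we obtain

$$Z^+\le Z^-+C_0\delta\mu\lambda+\rho\mu+\rho e^{-\delta\lambda/24}B_\rho(X)\le\Big(1+\frac{2C_0\delta}{1-c}+o(1)\Big)Z^- .$$

Since $\delta$ is arbitrary, the theorem follows. ∎

## 5 Proofs of Propositions 1–3

**Proof of Proposition 1.** We combine the choice of a maximal kernel, familiar from proofs of sunflower bounds [2], with a random separation of sets in the spirit of Håstad and Wigderson [9].

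Put $K_0=\emptyset$. For $q\ge1$, let $K_q$ maximize $(2q^4)^{|K|}\,\mathbf P\{K\subseteq X\}$ among all $K\supseteq K_{q-1}$. By induction the maximum is at least 1. Hence $|K_q|\le k$ and

$$\mathbf P\{K_q\subseteq X\}\ge(2q^4)^{-k}\ge e^{-2qk}. \tag{17}$$

Fix $q$, and for $j\notin K_q$ put $\pi_j=\mathbf P\{j\in X\mid K_q\subseteq X\}$. Maximality gives $\pi_j\le1/(2q^4)$, and clearly $\sum_j\pi_j\le k$.

Let $X_1,\dots,X_q$ be independent copies of $X$ conditioned on $K_q\subseteq X$. Let $O$ be the set of elements outside $K_q$ that lie in at least two copies, and put $Y=\sum_{j\in O}\ln(1/\pi_j)$. Since $\mathbf P\{j\in O\}\le q^2\pi_j^2/2$ and $x\ln(1/x)\le1/e$, we have

$$\mathbf E|O|\le\frac{k}{4q^2},\qquad\mathbf EY\le\frac{q^2k}{2e}.$$

So the event $E_0=\{|O|\le k/(2q^2)\}$ has probability at least $1/2$, and $\mathbf E(Y\mid E_0)\le q^2k/e$.

Independently of the copies and of each other, label the elements $j\notin K_q$. The label is 0 with probability $\pi_j$, and it is each of $1,\dots,q$ with probability $(1-\pi_j)/q$. Let $E$ be the event that

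- $E_0$ holds;
- the elements labelled 0 are exactly those of $O$;
- for each $a$, all elements of $X_a\setminus(K_q\cup O)$ are labelled $a$.

Given copies satisfying $E_0$, the probability of $E$ is at least

$$q^{-qk}\prod_{j\in O}\pi_j\prod_{j\notin K_q}(1-\pi_j)\ge q^{-qk}e^{-Y-2k}.$$

By Jensen's inequality,

$$\mathbf P(E)\ge\tfrac12\exp\{-qk\ln q-q^2k/e-2k\}\ge e^{-4q^2k}.$$

Fix a labelling for which the conditional probability of $E$ is at least $e^{-4q^2k}$. Let $O_q$ be its set of elements labelled 0, and let $J_a$ be its set of elements labelled $a$. Since $E$ is possible for this labelling, $|O_q|\le k/(2q^2)$. Independence of the copies and (17) give

$$\prod_{a=1}^q\mathbf P\{X\subseteq K_q\cup O_q\cup J_a\}\ge e^{-2q^2k}e^{-4q^2k}.$$

Finally, put $W=\bigcup_{q\ge1}(K_q\cup O_q)$ and $J_{q,a}=J_a\setminus W$. The sets $K_q$ are nested, so $|W|\le k+\sum_{q\ge1}k/(2q^2)\le2k$. ∎

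**Proof of Proposition 2.** Write $\tau=\tau_J$. By monotonicity we may assume that all the probabilities equal $1/L$.

Part a is the standard sampling inequality for subadditive functions (see [7]). Assign the rows of $T$ independently and uniformly to $L$ classes. Each class is distributed as $T'$, and subadditivity gives the claim.

For part b, first let $h=0$, and assume $K=\tau(T)>0$. Split $T$ into $K$ blocks with $\tau\le1$. The intersections of $T'$ with the blocks are independent, and changing one of them changes $\tau(T')$ by at most 1. So the variance of $\tau(T')$ is at most $K/4$ [6, Corollary 3.2]. By part a its mean is at least $K/\ell$. Hence

$$\mathbf E\Big(\sqrt{K/\ell}-\sqrt{\tau(T')}\Big)_+\le\frac{\mathbf E\,(K/\ell-\tau(T'))_+}{\sqrt{K/\ell}}\le\frac{\sqrt\ell}2. \tag{18}$$

For general $h$, obtain $T'$ by sampling once with probability $1/\ell$ and then $h$ times with probability $1/2$. Apply (18) conditionally at each step. Every later step divides an earlier error by $\sqrt2$. The total expected error is therefore at most

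$$\frac{\sqrt\ell}2+\frac{\sqrt2}2\sum_{j\ge0}2^{-j/2}\le3\sqrt\ell . \qquad ∎$$

**Proof of Proposition 3.** The difference $F_w(s)-w/\Delta$ decreases in $w$. Let $v$ be the largest $w$ for which it is nonnegative. By (7), $F_w(s)=(1-p)^w\Delta^{o(1)}$ for $w=O(\ln\Delta)$. Hence

$$v\sim\frac{\ln\Delta}{\ln\frac1{1-p}} .$$

For $w\sim v$ and $j\le\rho$, the ratio of the binomial probabilities at $j-1$ and at $j$ is

$$\frac{j}{(w-j+1)\,\omega}=O(\rho/\ln\Delta)=o(1).$$

So, uniformly in $1\le u\le\rho$,

$$F_w(u)\sim\binom w{u-1}p^{u-1}(1-p)^{w-u+1},\qquad F_w(u-1)=o(F_w(u)),\qquad F_{w+1}(u)\sim(1-p)F_w(u). \tag{19}$$

Put $\phi_w=F_w(r)/F_w(s)$. By (19), $\phi_{v+h}\sim\phi_v$ for every fixed integer $h$.

The sequence $\phi_w$ is nondecreasing. Indeed, it equals 1 for $w\le s-1$. For $w\ge s-1$,

$$\phi_w-1=\sum_{s\le j<r}\binom wj\omega^j\Big/\sum_{j<s}\binom wj\omega^j ,$$

and the ratio $\binom wj/\binom w{s-1}$ is nondecreasing in $w$ for $j\ge s$ and nonincreasing for $j<s$.

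Fix $h\ge1$. For $w\le v+h$ we obtain

$$F_w(r)\le(1+o(1))\,\phi_vF_w(s). \tag{20}$$

For $w>v+h$ we use (19) and $F_{v+1}(s)<(v+1)/\Delta\le w/\Delta$ to get

$$F_w(r)\le F_{v+h}(r)\le(1+o(1))(1-p)^{h-1}\phi_v\,w/\Delta. \tag{21}$$

Thus $\Lambda(r,s)\le(1+o(1))\phi_v$.

Now take $w=v-h$. By (19) and the definition of $v$,

$$w+s\le(1+o(1))(1-p)^h\Delta F_w(s),\qquad\sum_{u=1}^sF_w(u)\sim F_w(s).$$

So the fraction in (8) is at least $(1-o(1))\phi_v/(1+(1-p)^h)$. For every $w$, this fraction is at most $\Lambda(r,s)$. Since $h$ is arbitrary, we obtain part c and

$$\Lambda(r,s)\sim F_v(r)/F_v(s).$$

Part b now follows from (20) and (21) with $h$ large. Parts a and d follow from (19), because $v$ does not depend on $r$. ∎

## 6 Concluding remarks

We have seen how much of the worst case sensitivity survives random deletions. For fixed $p$ and $M>1$, it is a power of $\ln\Delta$ when the common right-hand side is fixed. It is a power of $\Delta$ when the right-hand side is a positive multiple of $\ln\Delta$. Above the threshold in Corollary 2, deletions do not even lower the exponent of the worst case.

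The assumption of unit costs cannot simply be dropped. Take $b=M=2$ and a single row with two cheap columns and many expensive ones. With probability $2p(1-p)$ exactly one cheap column survives, and then the sensitivity is of the order of the ratio of the costs.

Outside the range of Theorem 2, the two bounds of Theorem 1 still differ by a factor polynomial in $r$. We do not know whether a block of full columns is within an absolute constant factor of the worst pattern for all values of the parameters.

## References

[1] R. Alweiss, Set system blowups, arXiv:2003.11202.

[2] R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, Annals of Mathematics **194** (2021) 795-815.

[3] G. Arpino, D. Dmitriev and N. Grometto, Greedy heuristics and linear relaxations for the random hitting set problem, arXiv:2305.05565.

[4] A.S. Asratian and N.N. Kuzjurin, Two sensitivity theorems in fuzzy integer programming.

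[5] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Computing **35** (2006) 855-881.

[6] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[7] U. Feige, On maximizing welfare when utility functions are subadditive, SIAM J. Computing **39** (2009) 122-142.

[8] M.P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584.

[9] J. Håstad and A. Wigderson, The randomized communication complexity of set disjointness, Theory of Computing **3** (2007) 211-219.

[10] G. Schechtman, Concentration, results and applications, Handbook of the Geometry of Banach Spaces, vol. 2, North-Holland, 2003, 1603-1634.

[11] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM **51** (2004) 385-463.

[12] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IHÉS **81** (1995) 73-205.

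[13] O.A. Telelis and V. Zissimopoulos, Absolute $o(\log m)$ error in approximating random set covering: an average case analysis, Information Processing Letters **94** (2005) 171-177.
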